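# Dual gap functions and optimal oracle complexity for set-valued variational inequalities strongly monotone with respect to a solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study set-valued variational inequalities on compact convex sets. The mapping is upper semicontinuous and strongly monotone with respect to the solution, with a known modulus, and an oracle returns one element of its value at a given point. From the ellipsoids inscribed in the sublevel sets of an even convex majorant of the dual gap function we define a number $\Gamma$. A single deterministic method, which does not know the majorant, finds and certifies a point within distance $\varepsilon$ of the solution in $O(\Gamma)$ oracle calls. Conversely, every randomized method needs $\Omega(\Gamma)$ calls in the worst case over the problems, posed on a ball with one additional variable, whose dual gap functions lie below a fixed dilation of the majorant. The constants are absolute, and no Lipschitz continuity is assumed. For convex minimization the lower bound remains valid up to a logarithmic factor.

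*Keywords:* Set-valued variational inequality; Dual gap function; Error bound; Oracle complexity; Inscribed ellipsoid

## 1. Introduction

Let $K\subset R^n$ be a nonempty compact convex set, and let $G:K\to 2^{R^n}$ be upper semicontinuous with nonempty compact convex values. The problem studied here is the following.

$$\text{Find } x^*\in K \text{ and } u^*\in G(x^*) \text{ with } \langle u^*,y-x^*\rangle\ge 0,\quad \forall y\in K. \tag{1.1}$$

We assume that $G$ is strongly monotone with respect to a solution $x^*$ with modulus $\mu>0$, that is,

$$\langle u,y-x^*\rangle\ge\mu\|y-x^*\|^2,\quad \forall y\in K,\ u\in G(y). \tag{1.2}$$

The mapping need not be monotone. Under (1.2), Fan and Wang [1], extending Yamashita and Fukushima [2], showed that the convex functions

$$h(x;\beta)=\sup_{y\in K,\ u\in G(y)}\{\langle u,x-y\rangle+\beta\|x-y\|^2\}$$

give error bounds for $0<\beta\le\mu$, without Lipschitz continuity of $G$. One main purpose of such bounds is to design methods and establish their rates. However, $h(\cdot;\beta)$ depends on the whole graph of $G$, while a method sees only finitely many points of that graph. This raises the question of what the gap function says about the cost of solving (1.1).

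The complexity results known to us concern particular classes of problems. If $G$ is bounded by $M$, the subgradient method reaches distance $\varepsilon$ from $x^*$ in $O(M^2/(\mu\varepsilon)^2)$ steps, whereas cutting plane methods have rates of the form $O(n\log(1/\varepsilon))$; see [3,4]. Methods covering both regimes are studied in [5,6], and Gladin [7] adapts the working dimension of a cutting plane method to the observed subgradients. Guille-Escuret et al. [8] found the optimal rate for gradients that satisfy (1.2) and have norm at most $L\|y-x^*\|$. For nonsmooth minimization with quadratic growth, Davis and Jiang [9] obtained local nearly linear convergence in the presence of an active manifold. Zhang and Sra [10] and Lin and Zhang [11] obtained global linear convergence for convex functions with finitely many smooth pieces.

We show that under (1.2) the dual gap function $h=h(\cdot;0)$ determines the oracle complexity, whatever its shape. Let $H$ be any finite even convex function with $H(0)=0$ that majorizes $h(x^*+\cdot)$ and $\mu\|\cdot\|^2$. We define a number $\Gamma(H)$, depending on the accuracy, and prove the following.

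* One method, which is given $K$ and $\mu$ but not $H$, solves (1.1) with $O(\Gamma(H))$ oracle calls and certifies its answer (Theorem 4.1).
* Every randomized method, even one that is given $H$, needs $\Omega(\Gamma(H))$ calls in the worst case over the problems on a ball in $R^{n+1}$ that satisfy (1.2) and whose dual gap functions lie below a fixed dilation of $H$. The complexity of this class is therefore $\Gamma(H)$ up to absolute constants (Theorem 5.1).
* On the convex minimization problems in this class, with function values available, the lower bound holds up to one logarithmic factor (Theorem 5.2).

The two classical rates are special cases. Another case arises when $h(x^*+w)\le\kappa\mu\|w\|^2$, with $\kappa\ge1$, on an unknown subspace of codimension $d$. Then $O((d+\kappa)\log(1/\varepsilon))$ calls suffice in any dimension, however irregular $G$ is in the remaining directions.

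Several ingredients come from earlier work. The method is a regularized form of the method of inscribed ellipsoids [4], and its objective resembles that of confidence-weighted learning [12]. The stopping rule follows the merit function of Nesterov and Scrimali [13] and the accuracy certificates of [14]. The lower bounds use sign guessing arguments in the spirit of [3,15,16]. The separation of smooth from nonsmooth directions is familiar from $\mathcal{VU}$-theory [17].

Section 2 fixes the notation and proves a lemma on ellipsoids. Section 3 defines and estimates $\Gamma$. The upper and lower bounds are proved in Sections 4 and 5, respectively.

## 2. Preliminaries

The norm is Euclidean, $B(x,r)$ is a closed ball, $\log$ is the natural logarithm, and $\log^+=\max\{\log,0\}$. The letters $c,C$ denote positive absolute constants, which we do not optimize. We fix $x_0\in K$ and $R>0$ with $K\subset B(x_0,R)$, an integer $p\ge1$, and

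$$r_k=2^{-k}R,\qquad \varepsilon=r_p .$$

**Definition 2.1.** An *oracle call* at $y\in K$ returns one element of $G(y)$, which the method cannot choose. A method *solves* the problem if it outputs a point of $B(x^*,\varepsilon)$. Only oracle calls are counted.

**Remark 2.1.** (i) Unbounded closed convex sets are covered as well. By (1.2), any $u_0\in G(x_0)$ gives $\|x_0-x^*\|\le\|u_0\|/\mu$. Intersecting $K$ with the corresponding ball preserves $x^*$ and (1.2), and does not increase $h$.

(ii) Since $G$ is bounded on $K$, the function $h$ is finite and convex on $R^n$. By (1.2), $h(x^*)=0$. The definition of $h$ gives

$$\langle u,y-x^*\rangle\ge\langle u,w\rangle-h(x^*+w),\quad \forall y\in K,\ u\in G(y),\ w\in R^n. \tag{2.1}$$

For a symmetric matrix $S\succeq0$, let $E(S)=S^{1/2}B(0,1)$. The semi-axes of this ellipsoid are the square roots of the eigenvalues of $S$, and its support function is $\|u\|_S=\langle u,Su\rangle^{1/2}$. To *truncate $S$ at $\sigma^2$* means to replace each eigenvalue $\lambda$ by $\min\{\lambda,\sigma^2\}$.

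The next lemma adapts the basic estimate of [4] to ellipsoids with bounded semi-axes.

**Lemma 2.1.** *Let $0\prec S,S'\preceq\sigma^2I$ and $x,x'\in R^n$. Put $\bar x=(x+x')/2$ and $b=(x'-x)/2$, and suppose that $\langle b,S'^{-1}b\rangle\ge1/4$. Then there is a matrix $0\prec\bar S\preceq\sigma^2I$ such that every closed half-space containing $x+E(S)$ and $x'+E(S')$ contains $\bar x+E(\bar S)$, and*

$$\log\det\bar S\ge\frac12(\log\det S+\log\det S')+\frac1{18}-\frac{\|b\|^2}{\sigma^2}.$$

**Proof.** Write $S'=AA^T$ and $S=A\Lambda^2A^T$, where $\Lambda=\mathrm{diag}(t_1,\dots,t_n)\succ0$. Set

$$S_1=\tfrac18A(I+6\Lambda+\Lambda^2)A^T,\qquad S_2=S_1+\tfrac12bb^T.$$

Suppose that $\{y:\langle u,y\rangle\le\beta\}$ contains both ellipsoids. Then $s=\beta-\langle u,x\rangle\ge\|u\|_S$ and $s'=\beta-\langle u,x'\rangle\ge\|u\|_{S'}$. By the Cauchy–Schwarz inequality, $ss'\ge\langle u,A\Lambda A^Tu\rangle$. Since $s-s'=2\langle u,b\rangle$,

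$$\Big(\frac{s+s'}2\Big)^2=\frac{s^2+6ss'+s'^2}{8}+\frac{(s-s')^2}{8}\ge\|u\|_{S_2}^2 .$$

So the half-space contains $\bar x+E(S_2)$.

We have $S_1\preceq(S+S')/2\preceq\sigma^2I$. Hence at most one eigenvalue of $S_2$ exceeds $\sigma^2$, and none exceeds $\sigma^2+\|b\|^2$. The truncation $\bar S$ of $S_2$ at $\sigma^2$ therefore satisfies $\log\det\bar S\ge\log\det S_2-\|b\|^2/\sigma^2$. Moreover,

$$\log\det S_2-\frac12(\log\det S+\log\det S')=\sum_j\log\Big(1+\frac{(t_j-1)^2}{8t_j}\Big)+\log\Big(1+\frac12\langle b,S_1^{-1}b\rangle\Big).$$

If some $t_j\ge2$, the sum is at least $\log(17/16)$. Otherwise $S_1\preceq\frac{17}8S'$, and the last term is at least $\log(18/17)$. Both numbers exceed $1/18$. □

## 3. Profiles of gap functions

**Definition 3.1.** A *profile* is an even convex function $H:R^n\to R$ with $H(0)=0$ and $H(w)\ge\mu\|w\|^2$ for all $w$. Problem (1.1) *has profile $H$* if $h(x^*+w)\le H(w)$ for all $w\in R^n$.

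Every problem satisfying (1.2) has a least profile, namely

$$H_G(w)=\max\{h(x^*+w),\ h(x^*-w),\ \mu\|w\|^2\}.$$

For a profile $H$ and $r>0$, put

$$W(r)=\{w:H(w)\le\mu r^2\},\qquad D(r)=\{g:\langle g,w\rangle\le1,\ \forall w\in W(r)\}.$$

Both sets are symmetric convex bodies, and $W(r)\subset B(0,r)$. By polarity, $E(S)\subset W(r)$ if and only if $\|g\|_S\le1$ for all $g\in D(r)$.

**Definition 3.2.** Let $H$ be a profile.

(i) $m(r)$ is the least positive integer $m$ such that some subspace $U$ of codimension at most $m$ satisfies $U\cap B(0,r/\sqrt m)\subset W(r)$.

(ii) $\nu(r)$ is the least positive integer $\nu$ such that $W(r)$ contains an ellipsoid $E(S)$ whose semi-axes $a_1,\dots,a_n>0$ satisfy

$$\sum_{j=1}^n\log^+\frac{r}{a_j\sqrt\nu}\le\nu .$$

(iii) With $m_k=m(r_k)$ and $\nu_k=\nu(r_k)$,

$$\Gamma(H)=\sum_{k=1}^pm_k+\max_{1\le k\le p}\nu_k. \tag{3.1}$$

Note that $m(r)\le n$. Informally, $m_k$ counts the narrow directions of a sublevel set, and this cost is paid at every scale. The number $\nu_k$ measures how narrow they are, and this cost is paid only once. We write $\theta_k=r_k/\sqrt{m_k}$.

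**Lemma 3.1.** *For every profile $H$:*

(i) $\theta_k/4\le\theta_{k+1}\le\theta_k$;

(ii) $\mu r^2(|\langle g,w\rangle|-1)\le H(w)$ *for all $g\in D(r)$ and $w\in R^n$.*

**Proof.** (i) The inclusion $W(r/2)\subset W(r)$ gives $m(r)\le4m(r/2)$. By convexity, $\frac14W(r)\subset W(r/2)$, which gives $m(r/2)\le4m(r)$. These are the two assertions.

(ii) This is clear if $w\in W(r)$. Otherwise it follows from $\pm\mu r^2w/H(w)\in W(r)$. □

**Proposition 3.1.** *Let (1.2) hold, let $H=H_G$, and let $M\ge\mu R$ bound the norms of all elements of $G(K)$.*

(i) $\Gamma(H)\le C\,(\max_{1\le k\le p}m_k)\log(M/(\mu\varepsilon))$.

(ii) *If $\kappa\ge1$ and $h(x^*+w)\le\kappa\mu\|w\|^2$ for all $w$ in a subspace of codimension at most $d$, then*

$$\Gamma(H)\le C\Big(\kappa\log\frac R\varepsilon+d\log\frac M{\mu\varepsilon}\Big).$$

(iii) *If $A\succeq0$ and $h(x^*+w)\le\langle w,Aw\rangle$ for all $w$, then $\Gamma(H)\le C\sqrt{1+\mathrm{tr}A/\mu}\,\log(R/\varepsilon)$.*

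(iv) *If $G(K)$ lies in an ellipsoid centered at $0$ with semi-axes $Mj^{-\alpha}$, $1\le j\le n$, where $\alpha\ge0$, then $\Gamma(H)\le C_\alpha(M/(\mu\varepsilon))^{2/(1+2\alpha)}$, with $C_\alpha$ depending only on $\alpha$.*

**Proof.** Let $r\le R$. Since $h(x^*+w)\le M\|w\|$, we have $B(0,\mu r^2/M)\subset W(r)$. Suppose also that $U\cap B(0,r/\sqrt s)\subset W(r)$, where $s\ge1$ and $U$ has codimension at most $d$. By convexity, $W(r)$ contains the ellipsoid with semi-axes $r/(2\sqrt s)$ along $U$ and $\mu r^2/(2M)$ along $U^\perp$. Thus

$$m(r)\le\lceil\max\{s,d\}\rceil,\qquad \nu(r)\le\Big\lceil\max\Big\{4s,\ d\log\frac{2M}{\mu r}\Big\}\Big\rceil .$$

Since $p=\log_2(R/\varepsilon)\le\log_2(M/(\mu\varepsilon))$, the choice $s=d=m(r)$ proves (i), and the choice $s=\kappa$ proves (ii).

(iii) Let $\lambda_j$ be the eigenvalues of $A$, and let $s=\lceil\sqrt{1+\mathrm{tr}A/\mu}\,\rceil$. The set $W(r)$ contains an ellipsoid with semi-axes $a_j=r/\sqrt{\max\{1,\lambda_j/\mu\}}$. The number of indices with $a_j<r/\sqrt s$ and the sum $\sum_j\log^+(r/(a_j\sqrt s))$ are both at most $\mathrm{tr}A/(\mu s)\le s$. Hence $m(r),\nu(r)\le s$.

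(iv) Now $W(r)$ contains an ellipsoid with semi-axes $a_j=\min\{r,\mu r^2j^\alpha/M\}$. For $s=(M/(\mu r))^{2/(1+2\alpha)}$ we have $r/(a_j\sqrt s)\le\max\{1,(s/j)^\alpha\}$. Since $\sum_j\log^+(s/j)\le s$, it follows that $m(r)\le\lceil s\rceil$ and $\nu(r)\le\lceil(1+\alpha)s\rceil$. Summing a geometric series gives the result. □

## 4. Upper complexity bounds

The method uses $h(\cdot;\mu)$ with the supremum restricted to the pairs observed so far. This function provides a computable error bound. The next query is the center of an ellipsoid inscribed in the accumulated cuts.

**Algorithm 4.1.** The input is $K,x_0,R,\mu,p$. Call the oracle to get $u_0\in G(x_0)$, and set $k_0=1$, $c_0=x_0$, $\sigma_0=R$. For $t=1,2,\dots$, perform the following steps.

*Step 1.* Let $z_t$ minimize over $K$ the function

$$h_t(x)=\max_{0\le i<t}\{\langle u_i,x-x_i\rangle+\mu\|x-x_i\|^2\},$$

and put $\rho_t=\sqrt{-h_t(z_t)/\mu}$. If $\rho_t\le\varepsilon$, output $z_t$ and stop.

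*Step 2.* Let $k_t$ be the least $k\ge1$ with $r_k<\rho_t$. Put $c_t=z_t$ if $k_t>k_{t-1}$, and $c_t=c_{t-1}$ otherwise.

*Step 3.* With $r=r_{k_t}$, let $F_t$ be the set of triples $(x,S,\sigma)$ such that

$$x\in K\cap B(c_t,4r),\qquad \sigma\in\{2^{-j}\sigma_{t-1}:j=0,1,\dots\},\qquad 0\prec S\preceq\sigma^2I,$$

$$\|u_i\|_S\le\langle u_i,x_i-x\rangle,\quad 0\le i<t. \tag{4.1}$$

Define

$$\Psi_t(x,S,\sigma)=\log\det(\sigma^2S^{-1})+\frac{\|x-c_t\|^2+4r^2}{\sigma^2},\qquad \Phi_t=\inf_{F_t}\Psi_t\ge0 .$$

Choose $(x_t,S_t,\sigma_t)\in F_t$ with $\Psi_t(x_t,S_t,\sigma_t)\le\Phi_t+1/36$. Call the oracle to get $u_t\in G(x_t)$.

By (1.2), $h_t(x^*)\le0$, so $\rho_t$ is well defined. The functions $h_t$ increase with $t$. Hence $\rho_t$ is nonincreasing, $k_t$ is nondecreasing, and $k_t\le p$.

In the next three lemmas the problem has profile $H$, iteration $t$ reaches Step 3, and we write $k=k_t$, $r=r_k$ and $\bar z_t=(z_t+x^*)/2$.

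**Lemma 4.1.** (i) *Whenever $z_s$ is defined, every $x\in K$ with $h_s(x)\le0$ lies in $B(z_s,\rho_s)$. In particular, $\|z_s-x^*\|\le\rho_s$.*

(ii) *Every $x\in K$ with $h_t(x)\le0$ lies in $B(c_t,2r)$. This applies to $x^*$, $z_t$, $\bar z_t$ and $z_{t+1}$.*

(iii) *If $E(Q)\subset W(r)$, then $\|u_i\|_Q\le2\langle u_i,x_i-\bar z_t\rangle$ for all $i<t$. In particular, $F_t\ne\emptyset$.*

**Proof.** (i) The function $h_s-\mu\|\cdot\|^2$ is convex, so $h_s(x)\ge h_s(z_s)+\mu\|x-z_s\|^2$ on $K$.

(ii) If $k=1$, then $c_t=x_0$ and $K\subset B(c_t,2r)$. Otherwise $c_t=z_s$ for some $s\le t$ with $\rho_s\le2r$, and (i) applies because $h_s\le h_t$. For $z_{t+1}$, note that $h_t(z_{t+1})\le h_{t+1}(z_{t+1})\le0$.

(iii) The definition of $\rho_t$ gives $\langle u_i,x_i-z_t\rangle\ge\mu\rho_t^2>\mu r^2$. Maximizing (2.1) over $w\in E(Q)$ gives $\langle u_i,x_i-x^*\rangle\ge\|u_i\|_Q-\mu r^2$. Add the two inequalities. Since $W(r)$ contains a ball about $0$, we get $(\bar z_t,\delta I,\sigma_{t-1})\in F_t$ for small $\delta>0$. □

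The following lemma shows that the cost of doubling $\sigma$ is governed by the numbers $m_j$ rather than by $n$.

**Lemma 4.2.** *Let $k\le j\le p$, and let $(x,S,\sigma)\in F_t$ satisfy $\sigma<\sigma_{t-1}$ and $8\sigma\le\theta_j$. Then there is a triple $(x',S',2\sigma)\in F_t$ with $\|x'-c_t\|\le3r$ and*

$$\log\det(4\sigma^2S'^{-1})\le\log\det(\sigma^2S^{-1})+3m_j .$$

**Proof.** There is an orthogonal projector $P$ of rank $n-d$, with $d\le m_j$, such that $E(\theta_j^2P)\subset W(r_j)\subset W(r)$. Put $x'=(x+\bar z_t)/2$ and $\tilde S=S/4+4\sigma^2P$. By Lemma 4.1, $x'\in K\cap B(c_t,3r)$ and

$$\langle u_i,x_i-x'\rangle\ge\tfrac12\|u_i\|_S+\tfrac14\theta_j\|Pu_i\|\ge\|u_i\|_{\tilde S},\quad i<t.$$

Let $S'$ be the truncation of $\tilde S$ at $4\sigma^2$. Then $(x',S',2\sigma)\in F_t$. List eigenvalues in increasing order. Since $\tilde S\succeq4\sigma^2P$, we have $\lambda_l(S')=4\sigma^2$ for $l>d$. Since $\tilde S\succeq S/4$, we have $\lambda_l(S')\ge\lambda_l(S)/4$ for all $l$. Therefore

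$$\log\det(4\sigma^2S'^{-1})\le\sum_{l\le d}\log\frac{16\sigma^2}{\lambda_l(S)}\le d\log16+\log\det(\sigma^2S^{-1}).\qquad\square$$

**Lemma 4.3.** *We have $\sigma_t>\theta_{k_t}/8$.*

**Proof.** We use induction, starting from $\sigma_0=R>\theta_1/8$. If $\sigma_t=\sigma_{t-1}$, the claim follows from Lemma 3.1(i). Suppose that $\sigma_t<\sigma_{t-1}$ and $8\sigma_t\le\theta_k$, so that $r^2/\sigma_t^2\ge64m_k$. Apply Lemma 4.2 to $(x_t,S_t,\sigma_t)$ with $j=k$. The value of $\Psi_t$ changes by at most

$$3m_k+\frac{13r^2}{4\sigma_t^2}-\frac{4r^2}{\sigma_t^2}\le-45m_k .$$

This contradicts the choice made in Step 3. □

**Theorem 4.1.** *Suppose that problem (1.1) satisfies (1.2) and has profile $H$. Whichever elements the oracle returns, Algorithm 4.1 stops after at most $C\,\Gamma(H)$ calls, and its output satisfies $\|z_t-x^*\|\le\rho_t\le\varepsilon$.*

**Proof.** The error bound is Lemma 4.1(i). Suppose that iterations $1,\dots,N$ reach Step 3. We bound $N$ by comparing $\Phi_t$ with $\Phi_{t+1}$ for $1\le t<N$.

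*Case 1: $k_{t+1}=k_t$ and $\sigma_{t+1}<\sigma_t$.* Here $F_{t+1}\subset F_t$ and $\Psi_{t+1}=\Psi_t$, so $\Phi_{t+1}\ge\Phi_t$. By Lemma 4.3, the number of such $t$ is at most

$$\log_2(8R/\theta_p)\le3+p+m_p .$$

*Case 2: $k_{t+1}=k_t$ and $\sigma_{t+1}=\sigma_t$.* Again $F_{t+1}\subset F_t$ and $\Psi_{t+1}=\Psi_t$. We have $u_t\ne0$, since otherwise $h_{t+1}\ge0$ and $\rho_{t+1}=0$. Put $b=(x_{t+1}-x_t)/2$. The newest constraint in (4.1) gives

$$\|u_t\|_{S_{t+1}}\le-2\langle u_t,b\rangle\le2\|u_t\|_{S_{t+1}}\langle b,S_{t+1}^{-1}b\rangle^{1/2}.$$

Thus Lemma 2.1 applies to the two chosen ellipsoids and yields a triple $(\bar x,\bar S,\sigma_t)\in F_t$. The term $\|b\|^2/\sigma_t^2$ in that lemma is canceled by the identity

$$\|\bar x-c_t\|^2=\tfrac12\|x_t-c_t\|^2+\tfrac12\|x_{t+1}-c_t\|^2-\|b\|^2.$$

We obtain

$$\Phi_t\le\Psi_t(\bar x,\bar S,\sigma_t)\le\tfrac12(\Phi_t+\Phi_{t+1})+\tfrac1{36}-\tfrac1{18},$$

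and hence $\Phi_{t+1}\ge\Phi_t+1/18$.

*Case 3: $k'=k_{t+1}>k=k_t$.* This happens fewer than $p$ times. By Lemma 4.1(ii),

$$\|x_{t+1}-c_t\|\le4r_{k'}+\|z_{t+1}-c_t\|\le4r_k,$$

so $(x_{t+1},S_{t+1},\sigma_{t+1})\in F_t$. Starting from this triple, we double $\sigma$ by Lemma 4.2 as long as $8\sigma\le\theta_k$.

By Lemma 4.3, every value to be doubled satisfies $\sigma<\sigma_t\le\sigma_{t-1}$ and $8\sigma>\theta_{k'}$. Hence $\theta_{j+1}<8\sigma\le\theta_j$ for some $j$ with $k\le j<k'$, and we use this $j$ in Lemma 4.2. By Lemma 3.1(i), each $j$ is used at most twice. The final triple has $r_k^2/\sigma^2<64m_k$, so the second term of $\Psi_t$ is at most $20\cdot64\,m_k$. Consequently

$$\Phi_t\le\Phi_{t+1}+\frac1{36}+6\sum_{j=k}^{k'-1}m_j+1280m_k\le\Phi_{t+1}+1287\sum_{j=k}^{k'-1}m_j .$$

Since $\Phi_1\ge0$, the three cases show that Case 2 occurs at most $18(\Phi_N+1287\sum_{j=1}^pm_j)$ times.

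It remains to bound $\Phi_N$. Let $k=k_N$ and $\tau=r_k/\sqrt{\nu_k}$. Truncating the ellipsoid in Definition 3.2(ii), we find $0\prec Q\preceq\tau^2I$ with $E(Q)\subset W(r_k)$ and $\log\det(\tau^2Q^{-1})\le2\nu_k$. Let $\sigma$ be the largest number $2^{-j}\sigma_N$, $j\ge0$, that does not exceed $\tau/2$. Either $\sigma=\sigma_N$ or $\sigma>\tau/4$, so $r_k^2/\sigma^2\le64m_k+16\nu_k$. By Lemma 4.1, $(\bar z_N,(\sigma/\tau)^2Q,\sigma)\in F_N$, and

$$\Phi_N\le2\nu_k+8r_k^2/\sigma^2\le130\nu_k+512m_k .$$

Since $p\le\sum_{j=1}^pm_j$, we conclude that $N+1\le C\,\Gamma(H)$. □

**Remark 4.1.** Step 1 is a convex program. For fixed $\sigma$, Step 3 is a convex program in $(x,S^{1/2})$, to be solved to a fixed absolute accuracy. Since $m_k\le n$, the proof of Lemma 4.3 shows that values $\sigma\le r/(8\sqrt n)$ can be ignored. Thus only finitely many such programs arise in each iteration.

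Theorem 4.1 turns each estimate of Proposition 3.1 into a rate for the same method. The classical rates are the cases $d=n$ in (ii) and $\alpha=0$ in (iv). We record two further consequences.

**Corollary 4.1.** *Let $M\ge\mu R$ bound the norms of the elements of $G(K)$.*

(i) *Suppose that (1.2) holds and that $G(y)\subset G(x^*)+B(0,L\|y-x^*\|)$ for all $y\in K$. If $G(x^*)$ spans a subspace of dimension $d$, then Algorithm 4.1 makes at most $C(1+d+L^2/\mu^2)\log(M/(\mu\varepsilon))$ calls.*

(ii) *Let $G=\partial f$, where $f:R^n\to R$ is convex and is the maximum of $q$ functions $f_i$ with $L$-Lipschitz gradients. If $f(x)-f(x^*)\ge\mu\|x-x^*\|^2$ on $K$, then Algorithm 4.1 makes at most $C(q+L/\mu)\log(M/(\mu\varepsilon))$ calls.*

**Proof.** (i) For $w$ orthogonal to $G(x^*)$,

$$h(x^*+w)\le\sup_{s\ge0}\{Ls\|w\|-\mu s^2\}=\frac{L^2}{4\mu}\|w\|^2 .$$

(ii) The subgradient inequality gives (1.2) and $h\le f-f(x^*)$. For $w$ orthogonal to all $\nabla f_i(x^*)$, we have $f(x^*+w)-f(x^*)\le L\|w\|^2/2$.

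In both cases Proposition 3.1(ii) applies. □

For comparison, the bound in [11] is $O(q\sqrt{L/\mu}\,\log(1/\varepsilon))$. The factor in (ii) is smaller when $1\ll L/\mu\ll q^2$, and no function values are used. On the other hand, [11] allows more general pieces and nonunique minimizers.

## 5. Lower complexity bounds

In this section $H$ is an arbitrary profile on $R^n$. We identify $R^n$ with $R^n\times\{0\}\subset R^{n+1}$ and define a profile on $R^{n+1}$ by

$$\hat H(w,s)=H(\chi w)+\mu\chi^2s^2,\qquad \chi=10^5 .$$

Let $\mathcal P(H)$ be the class of problems (1.1) on $K=B(0,R)\subset R^{n+1}$ that satisfy (1.2) and have profile $\hat H$.

The hard solutions will be random signed sums of vectors $a_j$, and the oracle will test the signs in turn with vectors $g_j$. We first construct these vectors.

**Lemma 5.1.** *Let $\eta=10^{-5}$. There are an integer $T\ge\Gamma(H)/153$, radii $s_j\in\{r_1,\dots,r_p\}$, and vectors $g_j\in D(s_j)$ and $a_j\in R^n$, $1\le j\le T$, such that*

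$$\langle g_j,a_j\rangle=1,\qquad \sum_{i>j}\langle g_j,a_i\rangle^2\le2\eta,\qquad \sum_{i\ge j}\|a_i\|^2\le22s_j^2 . \tag{5.1}$$

**Proof.** We maintain a matrix $S\succ0$. If $E(S)\not\subset W(r)$, there is $g\in D(r)$ with $\|g\|_S=1$. A *move at radius $r$* records $r$, $g$ and $a=Sg$, and replaces $S$ by

$$S^+=S-(1-\eta)aa^T .$$

Then $S^+\succ0$, and

$$\det S^+=\eta\det S,\qquad \|g\|_{S^+}^2=\eta,\qquad \langle g,a\rangle=1,\qquad \|a\|^2\le\lambda_{\max}(S).$$

The matrix will change only through moves and truncations. Hence the vectors recorded after a given move satisfy $(1-\eta)\sum a_ia_i^T\preceq S^+$. This gives the second condition in (5.1). We build two sequences of moves and keep the longer one. We shall use the inequality $\log(4/\eta)<13$.

*First sequence.* Choose $k\le p$ for which $\nu=\nu_k$ is largest. If $\nu=1$, the sequence is empty. Otherwise put $\tau=r_k/\sqrt{\nu-1}$ and start with $S=\tau^2I$. Make moves at radius $r_k$ until $\nu-1$ have been made or none is possible. Then $\sum\|a_i\|^2\le r_k^2$.

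Let $T_1$ be the number of moves. If the process stops early, then $E(S)\subset W(r_k)$, and the minimality of $\nu$ gives

$$\nu-1<\tfrac12\log\det(\tau^2S^{-1})=\tfrac12T_1\log(1/\eta).$$

In every case $\nu-1\le13T_1$.

*Second sequence.* Put $\tau_k=4\theta_k$ and start with $S=\tau_1^2I$. In stage $k=1,\dots,p$, truncate $S$ at $\tau_k^2$, and then make moves at radius $r_k$ until $m_k$ have been made or none is possible. Stage $k$ contributes at most $m_k\tau_k^2=16r_k^2$ to $\sum\|a_i\|^2$, which gives the third condition in (5.1). Let $T_2$ be the total number of moves.

Call stage $k$ *short* if it has fewer than $m_k$ moves. At the end of a short stage $E(S)\subset W(r_k)$, and at least $m_k$ semi-axes of $E(S)$ are at most $\tau_k/2$. Indeed, for $m_k=1$ this follows from $W(r_k)\subset B(0,r_k)$. For $m_k\ge2$, the minimality of $m_k$ forces at least $m_k$ semi-axes to be shorter than $r_k/\sqrt{m_k-1}\le2\theta_k$.

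During stage $k$, let $\Pi=\log\det(\tau_k^2S^{-1})\ge0$. This quantity starts at $0$, and each move raises it by $\log(1/\eta)$. Put $\ell_k=\log(\theta_k/\theta_{k+1})$, so that $0\le\ell_k\le\log4$. On passing to stage $k+1$, the contribution of an eigenvalue $\lambda$ to $\Pi$ falls by $\min\{\log(\tau_k^2/\lambda),2\ell_k\}\ge0$. After a short stage, $\Pi$ therefore falls by at least $m_k\ell_k$. Counting the short stages and the other stages separately, we obtain

$$\sum_{k<p}m_k\ell_k\le T_2\log(1/\eta)+T_2\log4\le13T_2 .$$

Also $m_1\le13T_2$, because the first stage either has $m_1$ moves or ends with $\Pi\ge m_1\log4$. Finally, $e^{2\ell}\le1+12\ell$ on $[0,\log4]$, so

$$m_{k+1}=\tfrac14m_ke^{2\ell_k}\le\tfrac14m_k+3m_k\ell_k .$$

Summation gives $\frac34\sum_{k\le p}m_k\le52T_2$, and thus $\sum_{k\le p}m_k\le70T_2$. It follows that

$$\Gamma(H)\le2\sum_{k\le p}m_k+(\nu-1)\le153\max\{T_1,T_2\}.\qquad\square$$

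**Theorem 5.1.** *Let $H$ be any profile.*

(i) *Algorithm 4.1, started at $x_0=0$, solves every problem in $\mathcal P(H)$ with at most $C\,\Gamma(H)$ calls.*

(ii) *Suppose that a possibly randomized method makes at most $N$ calls and solves every problem in $\mathcal P(H)$, for every oracle, with probability at least $2/3$. Then $N\ge c\,\Gamma(H)$.*

**Proof.** (i) If $w\in W(r)$ and $|s|\le r$, then $\hat H((w,s)/(2\chi))\le\mu r^2$. Add a semi-axis of length $r$ to the balls and ellipsoids in Definition 3.2, and shrink them by the factor $2\chi$. This shows that $\Gamma(\hat H)\le4\chi^2\Gamma(H)$, and Theorem 4.1 applies.

(ii) Take the data of Lemma 5.1 and suppose that $N\le T/100$. Let $\xi_0,\dots,\xi_T$ be independent uniform signs, and put

$$b_j=\frac1{200}\sum_{1\le i<j}\xi_ia_i,\qquad x_\xi=\big(b_{T+1},\ \tfrac32\varepsilon\xi_0\big).$$

Call $j\in\{1,\dots,T\}$ *good* if

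$$\|b_{T+1}-b_j\|\le s_j\quad\text{and}\quad \xi_j\langle g_j,b_{T+1}-b_j\rangle\ge\frac1{400}. \tag{5.2}$$

Let $Z(\xi)$ be the set of the other indices. It does not depend on $\xi_0$. By (5.1) and Chebyshev's inequality,

$$\Pr\{j\in Z(\xi)\}\le22/200^2+8\eta<10^{-3}. \tag{5.3}$$

If $j$ is good, then $\|x_\xi-b_j\|\le2s_j$. In particular, $x_\xi\in K$ if the index $1$ is good.

*The oracle.* For any $Z\subset\{1,\dots,T\}$, define $\varphi_{\xi,Z}(y)$ by going through the indices $j\notin Z$ in increasing order and applying two tests to each.

* (a) If $\|y-b_j\|>6s_j$, stop and return $2\mu(y-b_j)$.
* (b) Otherwise, if $\xi_j\langle g_j,y-b_j\rangle\le0$, stop and return $-25600\,\mu s_j^2\xi_jg_j$.

If no test stops the query, return $\mu(y-x_\xi)$.

*Membership in $\mathcal P(H)$.* Suppose that $1$ is good, and let $\varphi=\varphi_{\xi,Z(\xi)}$. We claim that $u=\varphi(y)$ satisfies

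$$\langle u,y-x_\xi\rangle\ge\mu\|y-x_\xi\|^2,\qquad \langle u,x_\xi+\omega-y\rangle\le\hat H(\omega),\quad\forall\omega=(w,s). \tag{5.4}$$

If the query stops in (a), then $\|x_\xi-b_j\|\le\frac12\|y-x_\xi\|$. This gives the first inequality, and also $\|u\|\le3\mu\|y-x_\xi\|$. The same two facts hold if no test stops the query. In both cases they imply

$$\langle u,x_\xi+\omega-y\rangle\le\tfrac94\mu\|\omega\|^2\le\hat H(\omega).$$

If the query stops in (b), then $\|y-x_\xi\|\le8s_j$, while (5.2) gives $\langle u,y-x_\xi\rangle\ge64\mu s_j^2$. This proves the first inequality. By Lemma 3.1(ii) and the convexity of $H$,

$$\langle u,x_\xi+\omega-y\rangle\le64\mu s_j^2\big(|\langle g_j,400w\rangle|-1\big)\le64H(400w)\le H(\chi w).$$

So (5.4) holds.

The function $\varphi$ is bounded on $K$. Let $G(y)$ be the convex hull of those $u$ for which $(y,u)$ lies in the closure of the graph of $\varphi|_K$. Then $G$ is upper semicontinuous with nonempty compact convex values, and (5.4) holds for all $u\in G(y)$. By (5.2), no test stops $x_\xi$, so $0\in G(x_\xi)$. We have obtained a problem in $\mathcal P(H)$ with solution $x_\xi$ and oracle $\varphi$.

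*The probability of success.* Fix the internal randomness of the method. Let $A_Z$ be the event that, with answers given by $\varphi_{\xi,Z}$, some query is stopped by no test. We first bound its probability for a fixed set $Z$ with $|Z|\le T/100$.

For $j\notin Z$, consider the first query $y$ that reaches test (b) for the index $j$. Its existence and its value are determined by $\xi_1,\dots,\xi_{j-1}$, because all earlier answers depend only on these signs. Put $\zeta_j=-1$ if this query exists and $\langle g_j,y-b_j\rangle<0$. Put $\zeta_j=1$ in all other cases, including $j\in Z$. Each $\zeta_j$ is a function of the preceding signs. Hence the number $X$ of indices with $\zeta_j\ne\xi_j$ is binomial with parameters $T$ and $1/2$.

On $A_Z$, each $j\notin Z$ with $\zeta_j\ne\xi_j$ stops a query, and different indices stop different queries. Thus $X\le N+|Z|\le T/50$. Hoeffding's inequality $\Pr\{X\le(\frac12-\delta)T\}\le e^{-2\delta^2T}$ [18] gives $\Pr(A_Z)\le e^{-0.46T}$.

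Now let $A$ be the corresponding event for the oracle $\varphi_{\xi,Z(\xi)}$. There are at most $(100e)^{T/100}\le e^{0.06T}$ sets $Z$ with $|Z|\le T/100$. By (5.3) and Markov's inequality, $\Pr\{|Z(\xi)|>T/100\}\le0.1$. Therefore

$$\Pr(A)\le0.1+e^{-0.4T}<0.11\quad\text{if } T\ge100.$$

If $T<100$, then $N=0$ and $A$ is empty.

The event $A$ does not depend on $\xi_0$, and outside $A$ neither does the output. The two values of $\xi_0$ give solutions at distance $3\varepsilon$ from each other. So the output lies in $B(x_\xi,\varepsilon)$ with probability at most $0.61$, also after averaging over the internal randomness. But the index $1$ is good with probability at least $0.999$, so the hypothesis makes this probability at least $0.999\cdot\frac23$. This contradiction shows that $N>T/100$. □

The mappings in this proof need not be monotone. The last theorem treats convex minimization.

**Theorem 5.2.** *Let $H$ be any profile. Consider the convex functions $f$ on $R^{n+1}$ that have a minimizer $x^*\in B(0,R)$ and satisfy*

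$$\mu\|\omega\|^2\le f(x^*+\omega)-f(x^*)\le\hat H(\omega),\quad\forall\omega\in R^{n+1}. \tag{5.5}$$

*Their subdifferentials define problems in $\mathcal P(H)$. Suppose that a possibly randomized method makes at most $N$ calls, each returning the value of $f$ and a subgradient, and solves all these problems, for every oracle, with probability at least $2/3$. Then $N>\frac1{20}\max_{1\le k\le p}m_k$.*

**Proof.** The first assertion follows from the subgradient inequality. Fix $k\le p$, write $m=m_k$ and $r=r_k$, and suppose that $N\le m/20$. At least one call is needed, so we may assume $m\ge2$.

By the minimality of $m$, for each subspace $V$ of dimension at most $m-1$ some $g\in D(r)$ has $\mathrm{dist}(g,V)>\sqrt{m-1}/r$. Choose $g_1,\dots,g_m\in D(r)$ spanning a parallelepiped of largest $m$-dimensional volume. This volume is positive, and each $g_j$ is at distance more than $\sqrt{m-1}/r$ from the span of the others. The dual basis $a_1,\dots,a_m$ of their span therefore satisfies $\sum\|a_j\|^2\le2r^2$.

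For independent uniform signs $\xi_0,\dots,\xi_m$, put

$$x_\xi=\Big(\frac1{200}\sum_{j=1}^m\xi_ja_j,\ \frac32\varepsilon\xi_0\Big).$$

With probability at least $0.999$, we have $\|x_\xi\|\le2r\le R$. In that event define $f=\max\{f_1,f_2,f_3\}$, where

$$f_1(y)=144\mu r^2\max_j\{1-400\xi_j\langle g_j,y\rangle\},\quad f_2(y)=2\mu\|y\|^2-16\mu r^2,\quad f_3(y)=\mu\|y-x_\xi\|^2 .$$

For $\omega=(w,s)$, Lemma 3.1(ii) gives $f_1(x_\xi+\omega)\le144H(400w)\le H(\chi w)$. Also $f_2(x_\xi+\omega)\le4\mu\|\omega\|^2$. Hence $f(x_\xi)=0$, and (5.5) holds with $x^*=x_\xi$.

Given a query $y$, scan the indices in order of decreasing $|\langle g_j,y\rangle|$, and stop at the first $j$ with $\xi_j\langle g_j,y\rangle\le0$. If the scan stops, this index attains the maximum in $f_1(y)$, and $f_1(y)\ge144\mu r^2$. Then $f_3(y)<f_1(y)$ if $\|y\|<10r$, and $f_3(y)<f_2(y)$ otherwise. So the value and a subgradient of $f$ can be computed from $y$, $j$ and $\xi_j$ alone. For the purpose of the probability estimate, use the same answers when $\|x_\xi\|>2r$.

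A sign inspected for the first time stops the scan with conditional probability at least $1/2$. Thus the expected number of distinct signs inspected is at most $2N$. A scan that does not stop inspects all $m$ signs, so such a scan occurs with probability at most $2N/m\le0.1$. If none occurs, the output does not depend on $\xi_0$. The probability of success is therefore at most $0.6<0.999\cdot\frac23$, a contradiction. □

**Remark 5.1.** (i) For $H=H_G$, Proposition 3.1(i) shows that the bounds in Theorems 5.1(i) and 5.2 differ by a factor of at most $C\log(M/(\mu\varepsilon))$. We do not know whether this factor can be removed for convex minimization or for monotone mappings.

(ii) Let $H(w)=\kappa\mu\|w\|^2+M\|Pw\|$, where $P$ is an orthogonal projector of rank $d$, $1\le\kappa\le n$ and $M\ge\mu R\sqrt d$. Definition 3.2 gives $m_k\ge\max\{d,\kappa\}$ for every $k$. By Theorem 5.1, the class $\mathcal P(H)$ requires $c(d+\kappa)\log(R/\varepsilon)$ calls. Thus the linear dependence on $d$ and $\kappa$ obtained from Proposition 3.1(ii) cannot be improved.
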